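# Exact Breakdown Points for Bayesian Non-parametric Generative Models Trained with the Wasserstein Distance and Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many outliers a generative model tolerates when it minimizes the sum of the 1-Wasserstein distance and a bounded-kernel maximum mean discrepancy (WMMD). The existing guarantee for Bayesian non-parametric learning (BNPL) with this loss is $(2+c)\varepsilon$, where $\varepsilon$ is the contamination rate and $c$ is the distance from the clean law to the outliers. We show that $c$ can be removed below an explicit breakdown point, and that above it the worst-case error grows linearly in $c$. One formula gives this point for every unbounded generator class with finite first moments. In every dimension, it equals $0.2390\ldots$ for affine generators with Gaussian noise, $0.1469\ldots$ for the class of all log-concave laws, and $0$ for ReLU networks with unrestricted weights. For a Gaussian clean law in the affine model, the asymptotic error below the breakdown point has the optimal order $\varepsilon$, with a dimension-free constant and no constraint on the generator's scale. Finally, for affine generators, a Dirichlet process prior centered at the moment-fitted Gaussian lowers the breakdown point. It reaches zero when the concentration parameter is about $0.314$ times the sample size.

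## 1. Introduction

Generative models are often trained on data that nobody has inspected, so it matters what a fraction of outliers can do to the fitted generator. Fazeli-Asl and Zhang (2023) fit a generator to a Dirichlet process (DP) posterior draw by minimizing the WMMD. They study robustness in the model of Huber (1964),

$$F=(1-\varepsilon)F_0+\varepsilon Q, \tag{1}$$

where $F_0$ is the clean law and $Q$ is the law of the outliers. Their Appendix B.2 bounds the limiting error by $(2+c)\varepsilon$, with $c=\mathrm W(F_0,Q)$.

This guarantee deteriorates as the outliers move away. It also assumes that the generator can reproduce $F$, outliers included. If the generator can reproduce only $F_0$, the triangle inequality still gives a bound linear in $c$, but it does not tell us whether $c$ is needed.

To answer this question, we attach one number to each generated law $G$: the smallest fraction $\beta(G)$ of its mass that carries half of $\int\|y\|\,dG$. We prove that the breakdown point of an unbounded model is the lower limit of $\beta(G)$ as $G$ goes to infinity in the model. It does not depend on the clean law or on the bounded kernel. We then find its value for three models, in every dimension.

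| Model | Breakdown point |
|---|---|
| Affine generators with Gaussian noise | $2\Phi(-\sqrt{2\ln2})=0.2390\ldots$ |
| All log-concave laws | $0.1469\ldots$, the root of (7) |
| ReLU networks with unrestricted weights | $0$ |

Above these values, the linear dependence on $c$ cannot be improved. Below the first, for a Gaussian clean law in the model, we replace $c$ by its largest standard deviation, with a constant free of the dimension. We also show that the data-dependent prior of Fazeli-Asl and Zhang acts as additional contamination. They allow a concentration parameter up to $n/2$, and for affine generators the breakdown point vanishes at about $0.314n$.

Section 2 fixes the setting and reviews earlier work. Section 3 proves the general formula. Section 4 treats Gaussian and log-concave generators, and Section 5 treats the prior. Section 6 concludes, and the appendix proves three supporting lemmas.

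## 2. Background Work

### 2.1 Bayesian Non-parametric Learning with the WMMD

Let $\mathcal P_1$ be the set of laws on $\mathbb R^d$ for which $M(P):=\int\|x\|\,dP$ is finite, where $\|\cdot\|$ is the Euclidean norm. The Wasserstein distance is $\mathrm W(P,G)=\sup_D\int D\,d(P-G)$, taken over all 1-Lipschitz discriminators $D$. The MMD uses a continuous positive semidefinite kernel bounded by $K$, so it is at most $\kappa:=2\sqrt K$. Put $\mathrm{WMMD}=\mathrm W+\mathrm{MMD}$. The zero kernel gives the Wasserstein GAN objective of Arjovsky et al. (2017).

Given $n$ independent observations from $F$, with empirical law $F_n$, let $H$ be the Gaussian law with the mean and covariance of $F_n$. The prior $DP(a,H)$ gives the posterior base measure $H^\ast=(aH+nF_n)/(a+n)$. Following Ishwaran and Zarepour (2002), a posterior draw is approximated by

$$F_N^{\rm pos}=\sum_{i=1}^NJ_i\delta_{X_i^{\rm pos}},\qquad J\sim\mathrm{Dir}\Big(\frac{a+n}N,\dots,\frac{a+n}N\Big),\qquad X_i^{\rm pos}\overset{i.i.d.}\sim H^\ast,$$

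with weights independent of the atoms. BNPL minimizes $\mathrm{WMMD}(F_N^{\rm pos},G)$ over a model $\mathcal G\subset\mathcal P_1$ of generated laws. We study this minimum distance estimator, with deterministic $a$ and $N$. We do not analyze gradient training.

Throughout, $C$ is an absolute constant whose value may change, $e_1$ is a unit vector, and $\Phi$ is the standard normal distribution function.

### 2.2 Robustness of Minimum Distance Estimators

Donoho and Liu (1988) showed that minimum distance estimators are robust to perturbations that are small in the distance being minimized. Contamination is small in the MMD, which underlies the guarantees of Chérief-Abdellatif and Alquier (2022) and Dellaporta et al. (2022). It can be arbitrarily large in $\mathrm W$.

For this reason, robust adversarial estimators usually change the loss. Gao et al. (2020) estimate scatter matrices with proper scoring rules. Nietert et al. (2023) obtain minimax rates by projecting under partial optimal transport onto a class with known tail bounds. Wu et al. (2020) study the unmodified Wasserstein GAN for a Gaussian mean, where the scale is fixed. Breakdown points are known for Wasserstein medians (Carlier et al., 2023) and transport-based quantiles (Avella-Medina and González-Sanz, 2024), which are different functionals. We know of no earlier breakdown formula for multivariate minimum Wasserstein estimation with a free scale.

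### 2.3 Breakdown in $L^1$ Regression

The closest idea comes from least absolute deviations regression. There, corrupted responses cause breakdown when they can carry half of the $\ell^1$ norm of a fitted vector (He et al., 1990). For Gaussian designs, Dwork et al. (2007) found the threshold $0.239\ldots$. On the line, a Wasserstein fit of location and scale is an $L^1$ regression of quantile functions, which explains why the same number appears here. Theorem 3 is an analogue of the half-norm criterion for optimal transport, where the pairing of data with fitted values is itself optimized.

## 3. A Breakdown Formula for the WMMD

We allow approximate minimizers, so that no existence or uniqueness assumption is needed.

**Definition 1.** For $\xi\ge0$, a *$\xi$-fit* of $P$ is a law $G\in\mathcal G$ with $\mathrm{WMMD}(P,G)\le\inf_{G'\in\mathcal G}\mathrm{WMMD}(P,G')+\xi$. The *breakdown point* at $F_0$ is $\varepsilon^\ast$ if the following hold for every $\xi$.

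- For $0<\varepsilon<\varepsilon^\ast$, the error $\mathrm W(F_0,G)$ is bounded over all $Q\in\mathcal P_1$ and all $\xi$-fits $G$ of (1).
- For $\varepsilon^\ast<\varepsilon<1$, there is a sequence $Q_j$ along which every choice of $\xi$-fits has error tending to infinity.

Breakdown thus means an unbounded error in the training loss. A singular fitted covariance does not count as breakdown.

For an integrable random variable $V\ge0$ with quantile function $q_V$, put

$$U_\varepsilon(V):=\int_{1-\varepsilon}^1q_V(u)\,du=\max_{0\le\chi\le1,\ E\chi=\varepsilon}E[V\chi]=\min_{t}\{\varepsilon t+E(V-t)_+\}. \tag{2}$$

If $EV>0$, let $\beta(V)\in(0,\frac12]$ be the unique solution of $U_\beta(V)=\frac12EV$. The function $\varepsilon\mapsto U_\varepsilon(V)$ is concave. Comparing it with the line through its values at $\beta=\beta(V)$ and at $1$ gives

$$EV-2U_\varepsilon(V)\ge(\beta-\varepsilon)EV\quad(\varepsilon\le\beta),\qquad 2U_\varepsilon(V)-EV\ge(\varepsilon-\beta)EV\quad(\varepsilon\ge\beta). \tag{3}$$

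For $Y\sim G$, we write $U_\varepsilon(G)=U_\varepsilon(\|Y\|)$ and $\beta(G)=\beta(\|Y\|)$.

The next lemma removes the outliers from the comparison between a candidate and the clean law.

**Lemma 2.** *Under (1), let $G\in\mathcal P_1$ and $\Delta:=\mathrm W(F,G)-\mathrm W(F,F_0)$. There are laws $G_{\rm in},G_{\rm out}$ with $G=(1-\varepsilon)G_{\rm in}+\varepsilon G_{\rm out}$ such that*

$$\Delta\ge(1-\varepsilon)\mathrm W(F_0,G_{\rm in})-\varepsilon\mathrm W(F_0,G_{\rm out})\ge\mathrm W(F_0,G)-2\varepsilon\mathrm W(F_0,G_{\rm out}). \tag{4}$$

**Proof.** Split an optimal coupling of $F$ and $G$ according to the two components of $F$. This gives a decomposition with
$$\mathrm W(F,G)\ge(1-\varepsilon)\mathrm W(F_0,G_{\rm in})+\varepsilon\mathrm W(Q,G_{\rm out}).$$
We have $\mathrm W(Q,G_{\rm out})\ge c-\mathrm W(F_0,G_{\rm out})$, and $\mathrm W(F,F_0)=\varepsilon c$ by duality. This proves the first inequality. The second follows from convexity of $\mathrm W(F_0,\cdot)$. ∎

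**Theorem 3.** *Let $F_0\in\mathcal P_1$, $G_0\in\mathcal G\subset\mathcal P_1$ and $0<\varepsilon<1$.*

*i. For every $Q\in\mathcal P_1$, every $\xi$-fit $G\ne\delta_0$ of $F$ satisfies*
$$(\beta(G)-\varepsilon)M(G)\le2M(F_0)+M(G_0)+\kappa+\xi.$$

*ii. If $G_1\in\mathcal G$ has $\beta(G_1)<\varepsilon$, there is a law $Q\le G_1/\varepsilon$ with $|\varepsilon c-U_\varepsilon(G_1)|\le M(F_0)$ for which every $\xi$-fit $G$ satisfies*
$$\begin{aligned}\mathrm W(F_0,G)&\ge2U_\varepsilon(G_1)-M(G_1)-M(F_0)-\kappa-\xi\\&\ge(\varepsilon-\beta(G_1))\,\varepsilon c-2M(F_0)-\kappa-\xi.\end{aligned} \tag{5}$$

*iii. If $M$ is unbounded on $\mathcal G$, the breakdown point is*
$$\varepsilon^\ast(\mathcal G)=\liminf_{G\in\mathcal G,\ M(G)\to\infty}\beta(G). \tag{6}$$

**Proof.** (i) A $\xi$-fit satisfies $\mathrm W(F,G)\le\mathrm W(F,G_0)+\kappa+\xi$. Hence $\Delta\le M(F_0)+M(G_0)+\kappa+\xi$. Every law $P$ has $|\mathrm W(F_0,P)-M(P)|\le M(F_0)$, and $\varepsilon M(G_{\rm out})\le U_\varepsilon(G)$ by (2). The first inequality in (4) therefore gives
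$$\Delta\ge M(G)-2U_\varepsilon(G)-M(F_0).$$
If $\beta(G)\ge\varepsilon$, apply (3). Otherwise the claim is trivial.

(ii) Write $G_1=(1-\varepsilon)G'+\varepsilon Q$, where $\varepsilon Q$ is the part of $G_1$ of mass $\varepsilon$ farthest from the origin. Then $\varepsilon M(Q)=U_\varepsilon(G_1)$, which gives the estimate of $\varepsilon c$. Moreover,
$$\mathrm W(F,G_1)=(1-\varepsilon)\mathrm W(F_0,G')\le(1-\varepsilon)M(F_0)+M(G_1)-U_\varepsilon(G_1),$$
$$\mathrm W(F,G)\ge M(F)-M(G)=(1-\varepsilon)M(F_0)+U_\varepsilon(G_1)-M(G).$$
Comparing the two shows that a $\xi$-fit has $M(G)\ge2U_\varepsilon(G_1)-M(G_1)-\kappa-\xi$. This proves the first line of (5). The second follows from (3) and $M(G_1)\ge U_\varepsilon(G_1)\ge\varepsilon c-M(F_0)$.

(iii) If $\varepsilon$ is below the lower limit, then $\beta(G)-\varepsilon$ is bounded below by a positive number once $M(G)$ is large, so (i) bounds $M(G)$. If $\varepsilon$ is above it, apply (ii) along a sequence $G_j$ attaining the lower limit. Since $U_\varepsilon(G_j)\ge M(G_j)/2$ for large $j$, both $c$ and the error diverge. ∎

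For the translates of a fixed law, (6) gives $\frac12$, because $\|Y+\mu\|/\|\mu\|\to1$ in $L^1$. One ReLU unit changes the answer completely.

**Corollary 4.** *Suppose $\mathcal G$ contains the laws of $s\,(Z-t)_+e_1$ for all $s,t>0$, where $Z\sim N(0,1)$. Then $\varepsilon^\ast(\mathcal G)=0$. For every $\varepsilon\in(0,1)$, there are laws $Q$ with arbitrarily large $c$ for which every $\xi$-fit has*
$$\mathrm W(F_0,G)\ge c\varepsilon-2M(F_0)-\kappa-\xi.$$

**Proof.** Choose $t$ with $\Phi(-t)<\varepsilon$. The corresponding law $G_1$ has $\beta(G_1)<\varepsilon$ and $U_\varepsilon(G_1)=M(G_1)$. Use the first line of (5) and let $s\to\infty$. ∎

The term $c\varepsilon$ of the existing guarantee is therefore attained. A compact parameter domain, as assumed by Fazeli-Asl and Zhang (2023), prevents literal divergence. Part (ii) still applies to such a model, and the error then grows with the size of the domain.

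## 4. Gaussian and Log-concave Generators

Let $\mathcal A_p$ be the set of laws of $AZ+b$ on $\mathbb R^d$, where $Z\sim N(0,I_p)$ and $A,b$ are arbitrary. Let $\mathcal L$ be the set of all log-concave laws on $\mathbb R^d$, including degenerate ones. Put $\varepsilon_{\rm G}=2\Phi(-\sqrt{2\ln2})$, and let $\varepsilon_{\rm L}$ solve

$$\ln\Big(\frac12+\varepsilon\Big)+2\varepsilon\ln\Big(1+\frac1{2\varepsilon}\Big)=0. \tag{7}$$

The left side is strictly increasing, and $0.1469<\varepsilon_{\rm L}<0.147$.

### 4.1 The Breakdown Points

**Theorem 5.** *In every dimension, each Gaussian $G\ne\delta_0$ has $\beta(G)\ge\varepsilon_{\rm G}$, and each log-concave $G\ne\delta_0$ has $\beta(G)\ge\varepsilon_{\rm L}$. For all $d,p\ge1$,*
$$\varepsilon^\ast(\mathcal A_p)=\varepsilon_{\rm G},\qquad\varepsilon^\ast(\mathcal L)=\varepsilon_{\rm L}.$$

**Proof.** We first reduce to the line. If $\Theta$ is a standard Gaussian vector, then $\|y\|=\sqrt{\pi/2}\,E|\langle y,\Theta\rangle|$. Suppose every projection of $Y$ satisfies $U_\varepsilon(|\langle Y,\theta\rangle|)\le\frac12E|\langle Y,\theta\rangle|$. Averaging over $\theta$ in the second expression of (2) gives $U_\varepsilon(\|Y\|)\le\frac12E\|Y\|$. Both classes are closed under projection, so it suffices to treat $d=1$. A nonzero constant has $\beta=\frac12$.

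Let $Z\sim N(0,1)$. If $\Pr(|Z|>z)=\varepsilon$, then $U_\varepsilon(|Z|)=e^{-z^2/2}E|Z|$. Hence $\beta(|Z|)=\varepsilon_{\rm G}$.

For $\mu\ne0$, choose $s$ with $E|sZ|=E|Z+\mu|$. Let $f_\mu$ and $f$ be the densities of $|Z+\mu|$ and $|sZ|$. We use the crossing argument of Karlin and Novikoff (1963). For some constants $c_1,c_2$,
$$\ln\frac{f_\mu(x)}{f(x)}=\ln\cosh(\mu x)-c_1x^2+c_2.$$
This is strictly concave in $x^2$, since $\tanh(y)/y$ decreases on $(0,\infty)$. Thus $\{f_\mu>f\}$ is an interval $(x_1,x_2)$. The two masses and the two means agree, which rules out a single sign change, so $0<x_1<x_2<\infty$.

Subtracting from a convex function $g$ its chord through $x_1$ and $x_2$ now shows that $\int g\,(f_\mu-f)\le0$. By the last expression in (2), $U_\varepsilon(|Z+\mu|)\le U_\varepsilon(|sZ|)$. Therefore $\beta(|Z+\mu|)\ge\varepsilon_{\rm G}$.

Lemma 11 in the appendix proves the log-concave bound on the line and shows that a shifted exponential law attains it. Finally, $\beta$ is invariant under dilation. Placing each extremal law on an axis and dilating it evaluates (6). ∎

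### 4.2 Accuracy below the Breakdown Point

The bound in Theorem 3(i) involves $M(F_0)$, which is typically of order $\sqrt d$, and it does not vanish with $\varepsilon$. We now address both defects, all the way up to the breakdown point.

Write $\sigma(P)^2$ for the largest eigenvalue of the covariance of $P$. We use the following published facts about $Y\sim P$, where $P$ is log-concave in dimension at most $d$.

- Affine images of $Y$ are log-concave. On the line, so are the distribution and survival functions (Prékopa, 1973).
- We have $(E\|Y\|^2)^{1/2}\le CE\|Y\|$ (Borell, 1974).
- The Poincaré inequality $\operatorname{Var}D(Y)\le\psi^2\sigma(P)^2E\|\nabla D(Y)\|^2$ holds with $\psi=C\sqrt{\ln(2d)}\ge1$ (Klartag, 2023). For Gaussian laws it holds with $\psi=1$.
- Consequently, every 1-Lipschitz $D$ satisfies $\Pr(|D(Y)-ED(Y)|>t)\le Ce^{-t/(C\psi\sigma(P))}$ (Gromov and Milman, 1983).

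**Theorem 6.** *Let $F_0\in\mathcal G$, $\sigma_0=\sigma(F_0)$ and $Q\in\mathcal P_1$, and let $G$ be a $\xi$-fit of (1).*

*i. If $\mathcal G$ consists of Gaussian laws and $0<\varepsilon<\varepsilon_{\rm G}$, then*
$$\mathrm{WMMD}(F_0,G)\le\frac{C\,[(\sigma_0+\kappa)\varepsilon+\xi]}{(\varepsilon_{\rm G}-\varepsilon)^2}.$$

*ii. If $\mathcal G\subset\mathcal L$ and $0<\varepsilon<\varepsilon_{\rm L}$, then*
$$\mathrm{WMMD}(F_0,G)\le\frac{C\,[\sigma_0\,\varepsilon\ln(1/\varepsilon)\ln(2d)+\kappa\varepsilon+\xi]}{(\varepsilon_{\rm L}-\varepsilon)^2}.$$

**Proof.** Put $w=\mathrm W(F_0,G)$. Let $\delta$ be $\varepsilon_{\rm G}-\varepsilon$ in case (i) and $\varepsilon_{\rm L}-\varepsilon$ in case (ii). Since $F_0\in\mathcal G$ and $\mathrm{MMD}(F,F_0)\le\kappa\varepsilon$, we have $\Delta+\mathrm{MMD}(F,G)\le\kappa\varepsilon+\xi$. Together with $\Delta\ge-w$, this gives
$$\Delta_+\le\kappa\varepsilon+\xi,\qquad\mathrm{MMD}(F_0,G)\le w+2\kappa\varepsilon+\xi.$$
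It remains to bound $w$ in terms of $\Delta_+$. This involves only $\mathrm W$, so we may translate all laws to give $F_0$ mean zero. Throughout, $X\sim F_0$ and $Y\sim G$.

*Step 1: the fit has few large variances.* Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the covariance eigenvalues of $G$, with $\sigma_j=0$ for $j>d$. For $j\le d$, let $\Pi_j$ project onto the first $j$ eigenvectors. Then
$$\sqrt j\,\sigma_j\le(E\|\Pi_jY\|^2)^{1/2}\le CE\|\Pi_jY\|\le C(\sqrt j\,\sigma_0+w).$$
Thus, for all $j\ge1$,
$$\sigma_j\le C(\sigma_0+w/\sqrt j). \tag{8}$$

*Step 2: a bound valid up to the breakdown point.* Fix an integer $k\ge1$. Write $x=(x_1,x_2)$, where $x_1$ lies in the span of the first $\min(k,d)$ eigenvectors and $x_2$ in its orthogonal complement.

Let $h$ be the Wasserstein distance between the laws of $X_2$ and $Y_2$. Take a 1-Lipschitz $D$ with $ED(X_2)=0$ and $ED(Y_2)=h$. Couple $X$ and $Y$ so that $(X_2,Y_2)$ is an optimal coupling. Then $\|Y_2-X_2\|=D(Y_2)-D(X_2)$ almost surely. Define
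$$V=\|(Y_1,h)\|,\qquad S=\|X_1\|+|D(X_2)|+|D(Y_2)-h|.$$
By the Poincaré inequality,
$$ES\le\rho:=\sqrt k\,\sigma_0+\psi\sigma_0+\psi\sigma_{k+1}.$$

The triangle inequality gives $\|Y-X\|\le V+S$. Testing with the 1-Lipschitz function $y\mapsto\|(y_1,D(y_2))\|$ gives $w\ge EV-\rho$. The vector $(Y_1,h)$ is Gaussian in case (i) and log-concave in case (ii). Theorem 5 and (3) therefore give $2U_\varepsilon(V)\le(1-\delta)EV$. Combining these facts,
$$2U_\varepsilon(\|Y-X\|)\le(1-\delta)w+3\rho.$$

Let $\chi=d(\varepsilon G_{\rm out})/dG\in[0,1]$. For any 1-Lipschitz $f$ with $Ef(X)=0$,
$$E[f(Y)\chi(Y)]\le E[\|Y-X\|\chi(Y)]+E|f(X)|\le U_\varepsilon(\|Y-X\|)+\rho.$$
The supremum of the left side over $f$ is $\varepsilon\mathrm W(F_0,G_{\rm out})$. Hence (4) and (8) give
$$\Delta\ge\delta w-5\rho\ge\delta w-5\sqrt k\,\sigma_0-C\psi\sigma_0-C\psi w/\sqrt k.$$
Choosing $k=\lceil(2C\psi/\delta)^2\rceil$, we obtain
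$$w\le2\Delta_+/\delta+C\psi\sigma_0/\delta^2. \tag{9}$$

*Step 3: proof of (ii).* Exponential concentration and (2) give $\varepsilon\mathrm W(G,G_{\rm out})\le C\psi\sigma_1\varepsilon\ln(1/\varepsilon)$. Put $\omega=\psi\varepsilon\ln(1/\varepsilon)$, so that $\omega\ge\varepsilon$. By (4), (8) and the triangle inequality,
$$\Delta\ge w-C_1\omega(\sigma_0+w)$$
for an absolute constant $C_1$. If $C_1\omega\le\frac12$, then $w\le2\Delta_++2C_1\omega\sigma_0$. Otherwise $\psi\le2C_1\psi^2\varepsilon\ln(1/\varepsilon)$, and (9) gives the claim.

*Step 4: proof of (i).* For $\varepsilon>2^{-13}$, use (9) with $\psi=1$. For smaller $\varepsilon$, we combine two optimal discriminators. We may assume $w>0$.

Take 1-Lipschitz functions $D_0,D_1$ with
$$\int D_0\,d(F-F_0)=\mathrm W(F,F_0),\qquad\int D_1\,d(F_0-G)=w.$$
Put $s=D_0-D_1$, and add a constant to $D_0$ so that $Es(X)=0$. For any $t$, the function
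$$\max(D_0,D_1+t)=D_0+(t-s)_+=D_1+t+(s-t)_+$$
is 1-Lipschitz. Integrate the middle expression against $F-F_0=\varepsilon(Q-F_0)$ and the last against $F_0-G$. Dropping the nonnegative integral against $Q$ gives, for any coupling of $X$ and $Y$,
$$\Delta\ge w-2E\big[\|Y-X\|\mathbf 1\{s(Y)>t\}\big]-\varepsilon E(t-s(X))_+. \tag{10}$$

By Lemma 12 in the appendix, there is a coupling with $v:=(E\|Y-X\|^2)^{1/2}\le16w$. The Poincaré inequality gives $\|s(X)\|_{L^2}\le2\sigma_0$, so $\|s(Y)\|_{L^2}\le2(\sigma_0+v)$.

Take $t=128(\sigma_0+v)$. Then $\Pr(s(Y)>t)\le64^{-2}$. By Cauchy–Schwarz, the first subtracted term in (10) is at most $v/32\le w/2$. Also,
$$E(t-s(X))_+\le t+2\sigma_0\le130\sigma_0+2048w.$$
For $\varepsilon\le2^{-13}$, it follows that $\Delta\ge w/4-130\sigma_0\varepsilon$. ∎

The orders in $\varepsilon$ are optimal among all estimators, by the usual two-point argument (Huber, 1964; Chen et al., 2018). Two laws within total variation $\varepsilon$ have a common contaminated version, so any estimator has expected error at least half their distance under one of them.

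For (i), shift $F_0$ by $\varepsilon\sigma_0$ along its leading eigenvector. For (ii), compare an exponential law of scale $\sigma_0$ with the same law conditioned on $[0,\sigma_0\ln(1/\varepsilon)]$. Both have variance at most $\sigma_0^2$, and their means differ by at least $\sigma_0\varepsilon\ln(1/\varepsilon)$.

The next corollary states the dichotomy in the form of the original BNPL guarantee.

**Corollary 7.** *Let $F_0\in\mathcal G=\mathcal A_p$, and let $n,N\to\infty$ with $a/n\to0$. Let $\widehat G$ be a measurable fit of $F_N^{\rm pos}$, with deterministic tolerance tending to zero. If $\varepsilon<\varepsilon_{\rm G}$, then for every $Q$ with finite second moment,*
$$\limsup E[\mathrm{WMMD}(F_0,\widehat G)]\le\frac{C(\sigma_0+\kappa)\,\varepsilon}{(\varepsilon_{\rm G}-\varepsilon)^2}.$$
*If $\varepsilon>\varepsilon_{\rm G}$, there are such laws $Q$, with arbitrarily large $c$, for which*
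$$\liminf E[\mathrm{WMMD}(F_0,\widehat G)]\ge(\varepsilon-\varepsilon_{\rm G})\,c\varepsilon-2M(F_0)-\kappa.$$

**Proof.** A $\xi$-fit of $F_N^{\rm pos}$ is a $(\xi+2\,\mathrm{WMMD}(F,F_N^{\rm pos}))$-fit of $F$. By Lemma 13, the expectation of this tolerance tends to zero. Take expectations in Theorem 6(i), and in (5) with $G_1=N(0,s^2e_1e_1^T)$ for large $s$. ∎

## 5. The Effect of the Concentration Parameter

The base measure $H$ is fitted to the contaminated moments, so the outliers control it. If $a/(a+n)\to\tau\in[0,1)$ and $F$ has finite second moment, Lemma 13 shows that $F_N^{\rm pos}$ converges to
$$F_\tau=(1-\tau)F+\tau N(\mu_F,\Sigma_F),$$
where $\mu_F$ and $\Sigma_F$ are the mean and covariance of $F$. We take $\mathcal G=\mathcal A_p$ throughout this section and begin with a criterion for divergence.

**Lemma 8.** *Suppose that, for $X\sim P_R$, the law of $X/R$ converges in $\mathrm W$ to that of $\zeta e_1$ as $R\to\infty$. Put $l=\Pr(\zeta<0)$ and $r=\Pr(\zeta>0)$. Assume that either $l=r>\varepsilon_{\rm G}/2$ or $l+r>\frac14$. Then there is $\gamma>0$ such that, for large $R$, every $\xi$-fit $G$ of $P_R$ has $M(G)\ge\gamma R-\kappa-\xi$.*

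**Proof.** Couple $\zeta$ monotonically with a Gaussian variable $Y$ whose quantile function is $q=\Phi^{-1}-\Phi^{-1}(m)$. By dominated convergence, the right derivative of $t\mapsto E|\zeta-tY|$ at zero is
$$\Psi(l,r)=\int_0^lq+\int_l^{1-r}|q|-\int_{1-r}^1q.$$
We claim that this is negative for some $m$. In the symmetric case, $m=\frac12$ gives $\Psi=E|Z|-2U_{l+r}(|Z|)<0$.

In the other case, choose $0\le l'\le l$ and $0\le r'\le r$ with $l'+r'=\frac14$, and put $m=\frac12+l'-r'$. Since $l'<m<1-r'$, we have $\Psi(l,r)<\Psi(l',r')$. The function $I=\Phi'\circ\Phi^{-1}$ satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. Integration gives $\Psi(l',r')=-2\Lambda(l')$, where
$$\Lambda(x)=I(x)+I(\tfrac14-x)-I(\tfrac14+2x).$$
The function $\Lambda$ vanishes at $0$ and $\frac14$. Wherever $\Lambda<0$,
$$\Lambda''(x)\le\frac4{I(\frac14+2x)}-\frac4{I(x)+I(\frac14-x)}<0.$$
Thus $\Lambda$ has no negative minimum, which proves the claim.

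Now fix $t>0$ with $2\gamma:=E|\zeta|-E|\zeta-tY|>0$. Comparison with the law of $RtYe_1$ gives
$$M(P_R)-M(G)\le\mathrm W(P_R,G)\le R\,(E|\zeta|-2\gamma+o(1))+\kappa+\xi.$$
Since $M(P_R)=R\,(E|\zeta|+o(1))$, the result follows. ∎

**Theorem 9.** *Let $F_0$ and $Q$ have finite second moments, and consider fits of $F_\tau$ in $\mathcal A_p$.*

*i. The breakdown point is $(\varepsilon_{\rm G}-\tau)_+/(1-\tau)$.*

*ii. If $\tau>\varepsilon_{\rm G}$, then for every $\varepsilon\in(0,1)$ there is a sequence of laws $Q$ with $c\to1$ along which all $\xi$-fits diverge.*

**Proof.** The law $F_\tau$ is a contamination of $F_0$ at rate $\eta=\tau+(1-\tau)\varepsilon$. If $\eta<\varepsilon_{\rm G}$, Theorems 3 and 5 bound its fits.

If $\eta>\varepsilon_{\rm G}$, take $Q=Q_R:=\frac12(\delta_{Re_1}+\delta_{-Re_1})$. After division by $R$, the law $F_\tau$ converges to
$$(1-\eta)\delta_0+(1-\tau)\varepsilon Q_1+\tau N(0,\varepsilon e_1e_1^T).$$
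Lemma 8 applies with $l=r=\eta/2$. This proves (i).

For (ii), take $Q=(1-R^{-2})F_0+R^{-2}Q_{R^2}$. Then $c\to1$, the moment $M(F)$ stays bounded, and $\Sigma_F/R^2\to\varepsilon e_1e_1^T$. After division by $R$, the limit is $(1-\tau)\delta_0+\tau N(0,\varepsilon e_1e_1^T)$. Lemma 8 applies with $l=r=\tau/2$. ∎

The condition $\tau>\varepsilon_{\rm G}$ means that $a/n$ tends to a limit above $\varepsilon_{\rm G}/(1-\varepsilon_{\rm G})=0.3141\ldots$. In that range, no bound of the form $(2+c)\varepsilon$ holds, even when $F_0$ is Gaussian. A single outlier shows the same effect in finite samples.

**Corollary 10.** *Fix $n\ge2$, $N$, $a>0$ and data $x_1,\dots,x_{n-1}$, and let $x_n=Re_1$. Generate $F_N^{\rm pos}$ with the same weights, mixture labels and standard Gaussian noise for all $R$. Let $\eta$ be the total weight of the atoms copied from $x_n$ or drawn from $H$. Almost surely, as $R\to\infty$, the $\xi$-fits in $\mathcal A_p$ stay bounded if $\eta<\varepsilon_{\rm G}$ and diverge at least linearly in $R$ if $\eta>\frac14$.*

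**Proof.** The first claim follows from Theorems 3 and 5, with the remaining atoms as the clean law. For the second, write an atom drawn from $H=N(\bar x,\Sigma)$ as $\bar x+\Sigma^{1/2}Z$. After division by $R$, it tends to
$$n^{-1}\big(1+\sqrt{n-1}\,\langle Z,e_1\rangle\big)e_1,$$
which is nonzero almost surely. Copies of $x_n$ tend to $e_1$, and all other atoms tend to zero. Lemma 8 applies with $l+r=\eta$. ∎

As $N\to\infty$, the law of $\eta$ tends to $\mathrm{Beta}(a+1,n-1)$. For the mini-batch size $n=16$ of Fazeli-Asl and Zhang (2023), with $a$ at their cap of $8$, the limiting probability that $\eta>\frac14$ is $\Pr\{\mathrm{Bin}(23,\frac14)\le8\}>0.9$.

## 6. Conclusion

For an unbounded model, the outlier distance $c$ can be removed from the WMMD guarantee below the threshold (6), and it cannot be removed above it. No bounded kernel changes this threshold. For well-specified affine generators, the error below it has the optimal order in $\varepsilon$ in every dimension, without a known bound on the scale. A base measure fitted by moments uses up part of this tolerance, and all of it once $a/n$ reaches $0.3141\ldots$.

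We have not determined the behavior at the threshold itself. We also do not claim that the absolute constants, the factor $(\varepsilon^\ast-\varepsilon)^{-2}$ or the factor $\ln(2d)$ in Theorem 6 are sharp. It would be useful to know how the threshold changes when the discriminator is restricted to a fixed network architecture.

## Appendix A. Additional Theoretical Results

### A.1 The Extremal Log-concave Law

**Lemma 11.** *Every non-constant log-concave real variable $Y$ has $\beta(|Y|)\ge\varepsilon_{\rm L}$. Equality holds for $Y=\mathcal E+\ln(\frac12+\varepsilon_{\rm L})$, where $\mathcal E$ is standard exponential.*

**Proof.** Write $b=\varepsilon_{\rm L}<0.147$, and let $q$ be the quantile function of $Y$. Log-concavity of the distribution and survival functions says that

$$uq'(u)\text{ is nondecreasing},\qquad(1-u)q'(u)\text{ is nonincreasing}. \tag{11}$$

The set of measure $b$ on which $|q|$ is largest is $(0,l)\cup(1-r,1)$, where $l+r=b$. Here $q<0$ on the first interval and $q>0$ on the second. By reflection, assume $l\le r$. Put
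$$m=\tfrac12+l-r,\qquad\bar m=1-m=\tfrac12-b+2r.$$

Let $s$ equal $1,-1,1,-1$ on $(0,l)$, $(l,m)$, $(m,1-r)$ and $(1-r,1)$, respectively. Then $\int_0^1s=0$. On these four intervals, $T(u):=-\int_0^us$ equals
$$-u,\qquad u-2l,\qquad1-u-2r,\qquad-(1-u).$$
Integration by parts gives
$$E|Y|-2U_b(|Y|)\ge\int_0^1qs=\int_0^1q'T, \tag{12}$$
where the boundary terms vanish because $Y$ is integrable.

The function $T$ is nonnegative on $[2l,1-2r]$ and nonpositive elsewhere. Also $2l\le6l\le m\le1-2r$, since $4l\le2b<\frac12-b$. Split the last integral in (12) at $6l$. On each piece $T$ changes sign at most once, so by (11) it suffices to prove
$$\int_0^{6l}\frac{T(u)}u\,du\ge0,\qquad\Gamma(l):=\int_{6l}^1\frac{T(u)}{1-u}\,du\ge0.$$
The first integral equals $l(4-2\ln6)\ge0$.

The part of $\Gamma(l)$ over $(m,1)$ equals $\bar m-2r-2r\ln(\bar m/r)$. If $\bar m\ge6r$, this is nonnegative, as is the part over $(6l,m)$.

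Otherwise $4r>\frac12-b$, which forces $l<0.06$. Direct integration gives
$$\Gamma(l)=4l+(1-2l)\ln\frac{1-6l}{\bar m}-2r\ln\frac{\bar m}r,\qquad r=b-l,\quad\bar m=\tfrac12+b-2l.$$
Equation (7) says that $\Gamma(0)=0$. Differentiating,
$$\Gamma'(l)=2\ln\frac{\bar m^2}{r(1-6l)}-\frac{24l}{1-6l}.$$
By the arithmetic–geometric mean inequality, $\bar m^2/r\ge8(\frac12-b)>e$. Since $-\ln(1-6l)\ge6l$, we get
$$\Gamma'(l)\ge\frac{2(1-12l-36l^2)}{1-6l}>0\qquad(0\le l\le0.06).$$
Thus $\Gamma(l)\ge0$, and (12) gives $\beta(|Y|)\ge b$.

For the shifted exponential, take $l=0$ and $r=b$ in the definitions of $s$ and $T$. Then $q(m)=0$ and $q'(u)=1/(1-u)$, so
$$\int_0^{1-b}|q|-\int_{1-b}^1|q|=\int_0^1q'T=\Gamma(0)=0.$$
A set of mass $b$ therefore carries half of $E|Y|$, and $\beta(|Y|)\le b$. ∎

### A.2 Coupling Two Gaussian Laws

**Lemma 12.** *Any two Gaussian laws $P,G$ on $\mathbb R^d$ have a coupling with $(E\|Y-X\|^2)^{1/2}\le16\,\mathrm W(P,G)$.*

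**Proof.** The optimal quadratic cost is attained, and both it and $\mathrm W$ are continuous in the Gaussian parameters. We may therefore assume that $P\neq G$ and both are nondegenerate. There is then a coupling $Y=AX+b$ with $A$ symmetric positive definite.

Put $V=Y-X$ and $v^2=E\|V\|^2$. We can write $V=B\frac{X+Y}2+b'$, where $B=2(A-I)(A+I)^{-1}$ is symmetric with operator norm at most $2$. The quadratic function $f(x)=\frac12x^TBx+\langle b',x\rangle$ satisfies
$$f(Y)-f(X)=\|V\|^2,\qquad\nabla f(Y)=V+\tfrac12BV,\qquad\nabla f(X)=V-\tfrac12BV.$$

On the convex set $\{\|\nabla f\|\le10v\}$, the function $f$ is $10v$-Lipschitz. Extend it from this set to a $10v$-Lipschitz function $\tilde f$ on $\mathbb R^d$. If $\|V\|\le5v$, both $X$ and $Y$ lie in the set. Otherwise $\tilde f(Y)-\tilde f(X)\ge-10v\|V\|$. In both cases,
$$\tilde f(Y)-\tilde f(X)\ge\|V\|^2-\frac{3\|V\|^4}{25v^2}.$$
Each coordinate of the Gaussian vector $V$ has $EV_i^4\le3(EV_i^2)^2$, so Minkowski's inequality gives $E\|V\|^4\le3v^4$. Taking expectations yields $10v\,\mathrm W(P,G)\ge\frac{16}{25}v^2$, which proves the claim. ∎

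### A.3 The Limit of the Posterior Draw

**Lemma 13.** *If $F$ has finite second moment, $n,N\to\infty$ and $a/(a+n)\to\tau\in[0,1)$, then*
$$E\big[\mathrm{WMMD}\big(F_N^{\rm pos},\,(1-\tau)F+\tau N(\mu_F,\Sigma_F)\big)\big]\to0.$$

**Proof.** Call the limit law $P$, and let $f$ be continuous with at most linear growth. By the strong law of large numbers, $\int f\,dH^\ast\to\int f\,dP$ almost surely. Given the data, $\int f\,dF_N^{\rm pos}$ has mean $\int f\,dH^\ast$ and variance at most
$$E\Big[\sum_iJ_i^2\Big]\int f^2\,dH^\ast\le\Big(\frac1N+\frac1n\Big)\int f^2\,dH^\ast.$$
The laws $H^\ast$ and $F_n$ have the same second moment. Hence $\int f\,dF_N^{\rm pos}\to\int f\,dP$ in probability.

Apply this to $f(x)=\|x\|$ and to a countable family of bounded continuous functions that determines weak convergence. It follows that $\mathrm W(F_N^{\rm pos},P)\to0$ in probability. The same holds for the MMD, because the kernel is bounded and continuous. Finally, the MMD is bounded and $E[\mathrm W(F_N^{\rm pos},P)^2]\le4\int\|x\|^2\,dF$. Uniform integrability gives convergence in expectation. ∎
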